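\documentclass[final]{siamltex}

\usepackage{amsmath}
\usepackage{amssymb}

\def\mR{{\mathbb R}}
\def\Tr{{\rm Tr\,}}
\def\rT{{\rm T}}
\def\rd{{\rm d}}
\def\sP{{\mathsf P}}
\def\bE{{\mathbf E}}
\def\bD{{\mathbf D}}
\def\cE{{\mathcal E}}
\def\cN{{\mathcal N}}
\def\cov{{\bf cov}}
\def\wh{\widehat}

\title{Minimum relative entropy noise in linear systems with Gaussian
boundary conditions: a proof by change of variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with the least conditional relative entropy, with respect to
Gaussian white noise, which a random noise needs in order to move a
discrete-time linear system between two Gaussian state distributions.
Vladimirov and Petersen computed this quantity in terms of an algebraic Riccati
equation. We prove their theorem by one affine change of the noise variables.
It shifts the cost of every feasible noise by the same constant and turns one
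feasible noise into white noise, so that the result follows from the
nonnegativity of relative entropy. The proof requires only that the
finite-horizon reachability Gramian and the terminal covariance matrix be
nonsingular. It also gives the optimal noise and its uniqueness. As a
by-product, for asymptotically stable one-step reachable systems, we recover
the computation of the robustness index associated with second moments and show
that the equations for it have exactly one solution.
\end{abstract}

\section{Introduction}

The probability law of the noise acting on a control system is seldom known
exactly. A common way to allow for this is to fix a nominal white noise model
and to charge any other law its relative entropy with respect to that model;
see, for example, \cite{PJD}. The robustness of the system can then be judged
by the least amount of entropy which an adversary must supply in order to move
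the state distribution to a prescribed target. This is a version of the
Schr\"odinger bridge problem \cite{Beghi,Leonard}.

For stable reachable linear systems with a Gaussian nominal noise and
nonsingular Gaussian boundary conditions, the least supply was found in closed
form by Vladimirov and Petersen \cite[Theorem~9.2 and Lemma~10.1]{VP}. We
regard this as the main theorem of their paper. Its proof constructs a feasible
noise, passes to Gaussian noise sequences by the maximum entropy principle, and
solves a constrained problem in two matrices by Lagrange multipliers. The
optimal value is then extracted using the matrix inversion lemma and a
comparison of spectra.

Related results have since been obtained in several ways. Gaussian bridges for
linear systems were constructed from coupled Lyapunov equations in continuous
time \cite{CGP} and, for an invertible state matrix and under further
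nondegeneracy conditions, in discrete time \cite{IK}. The static counterpart of
the problem is entropic optimal transport between Gaussian measures \cite{BG}.
It has been solved through the Schr\"odinger system and the Sinkhorn iteration
\cite{ADM,JMPC,MGM}, and also by a reduction to Gaussian couplings followed by
a spectral optimization of the cross-covariance; see \cite[Appendix~F]{LLN},
\cite[Section~9.6]{Peyre} and \cite{Yun}, the last of which allows singular
covariances.

The most direct earlier proof that we know, and the closest to ours, is that of
del Barrio and Loubes \cite[Proposition~2.1, Theorems~2.2 and~2.3]{BL} for the
static problem with nonsingular marginals. They build a candidate coupling from
the same Riccati equation, prove that its block covariance matrix is positive
definite, compute the inverse and determinant of this matrix, and read off dual
potentials from the joint density. Two more steps are needed to reach the
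theorem of \cite{VP} from there. One has to pass from noise sequences to
couplings of the endpoints and back. One also has to treat a singular state
matrix, for which the first marginal of the static problem has no density.

The purpose of this paper is to give a proof in which none of these steps
occurs. In normalized coordinates, the part of the noise which affects the
terminal state is, up to a constant, the difference $\eta-\xi$ of a terminal
and an initial vector. We replace it with $S^{-1/2}\eta-S^{1/2}\xi$, where $S$
is positive definite. Since this rescaling preserves $\xi^{\rT}\eta$, it
changes the supply by an amount which depends only on the boundary conditions.
The Riccati equation for $S$ says that white noise meets the rescaled boundary
conditions, and white noise costs nothing. Feasibility, optimality, uniqueness
and the optimal value thus come from the same substitution, and no optimization
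has to be carried out. The state matrix may be singular or unstable, and the
initial covariance matrix may be singular, as long as the reachability Gramian
and the terminal covariance matrix are not.

The ingredients have precedents. The same rescaling is behind the bound
$2\xi^{\rT}\eta\leqslant\xi^{\rT}S\xi+\eta^{\rT}S^{-1}\eta$ of unregularized
Gaussian transport; cf.\ \cite{DL,OP}. The observation that quadratic endpoint
costs are constant on the feasible set is used in \cite{CGP,IK}. The identity
we arrive at is an instance of Csisz\'ar's Pythagorean relation
\cite{Csiszar}, whose static Gaussian versions appear in
\cite[proof of Theorem~2.3]{BL} and \cite[Proposition~2.9]{GP}. Our
contribution is its derivation by a change of the noise variables.

The material is arranged as follows. Section~\ref{sec:system} describes the
systems and the variational problem. Section~\ref{sec:change} records how the
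supply responds to an affine substitution. Section~\ref{sec:main} proves the
main theorem, and Section~\ref{sec:Ric} solves the Riccati equation which
enters its statement. The proof is complete at that point.
Section~\ref{sec:index} applies the same substitution to the robustness index
of \cite{VP} for stable one-step reachable systems, and
Section~\ref{sec:example} illustrates it in the scalar case.

\section{Linear systems driven by an uncertain noise}
\label{sec:system}

We consider a system with an $\mR^n$-valued state and an $\mR^m$-valued noise,
governed by
\begin{equation}
\label{system}
    X_{k+1}=AX_k+BW_k,
    \qquad k=0,1,2,\ldots.
\end{equation}
Fix a time horizon $t\geqslant1$, and let $W$ be the $\mR^{mt}$-valued column
formed from $W_0,\ldots,W_{t-1}$. Then
\begin{equation}
\label{Xt}
    X_t=A^tX_0+H_tW,
    \qquad
    H_t:=\begin{bmatrix}A^{t-1}B&\ldots&AB&B\end{bmatrix}.
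\end{equation}
The matrix $\Gamma_t:=H_tH_t^{\rT}$ is the reachability Gramian. It is positive
definite whenever the pair $(A,B)$ is reachable and $t\geqslant n$.

An $\mR^{mt}$-valued random vector $\omega$ will be called \emph{nominal} if it
is $\cN(0,I_{mt})$-distributed and independent of $X_0$. It will be called
\emph{admissible} if its conditional distribution $\sP_{\omega\mid X_0}$ has a
density $\varphi_\omega(\cdot\mid X_0)$ with respect to $\cN(0,I_{mt})$ or,
equivalently, has a Lebesgue density. The \emph{conditional relative entropy
supply} of an admissible vector is
\begin{equation}
\label{supply}
    \cE(\omega)
    :=\bD(\sP_{\omega\mid X_0}\|\,\cN(0,I_{mt}))
    =\bE\ln\varphi_\omega(\omega\mid X_0).
\end{equation}
We have $z\ln z\geqslant z-1$ for $z\geqslant0$, with equality only at $z=1$.
Hence $\cE(\omega)$ is well defined, and
\begin{equation}
\label{Gibbs}
    \cE(\omega)\in[0,+\infty],
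    \qquad
    \cE(\omega)=0\ \Longleftrightarrow\ \omega\ \mbox{is nominal}.
\end{equation}
For probability measures $\Phi$ and $\Psi$ on $\mR^n$, the \emph{minimum
required supply} is\footnote{In \cite{VP}, absolute continuity is asked of
every block $(W_s,\ldots,W_u)$ given $X_s$. This leads to the same infimum.
Indeed, if an admissible $W$ is continued beyond the horizon by independent
white noise, each block has a density given $(X_0,W_0,\ldots,W_{s-1})$, and
hence given $X_s$, which is a function of these variables.}
\begin{equation}
\label{J}
    J_t(\Phi,\Psi)
    :=\inf\big\{\cE(W):\ W\ \mbox{is admissible},\
    X_0\sim\Phi,\ X_t\sim\Psi\big\}.
\end{equation}
A noise which satisfies the constraints in (\ref{J}) is called
\emph{feasible}.

\section{Conditional relative entropy under a change of noise variables}
\label{sec:change}

Apart from (\ref{Gibbs}), the only property of the supply that we need is the
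standard rule for transforming a density.

\begin{lemma}
\label{lem:change}
Suppose $\omega=MW+g(X_0)$, where $M$ is a nonsingular matrix and $g$ is a
Borel map. Then $\omega$ is admissible if and only if $W$ is. If they are
admissible and $|W|^2-|\omega|^2$ is integrable, then
\begin{equation}
\label{change}
    \cE(W)=\cE(\omega)+\tfrac12\bE\big(|W|^2-|\omega|^2\big)+\ln|\det M|,
\end{equation}
where both sides may be $+\infty$.
\end{lemma}

\begin{proof}
Given $X_0$, the map $W\mapsto\omega$ is an affine bijection. So $W$ has a
conditional Lebesgue density $p_W$ if and only if $\omega$ has one, $p_\omega$,
and then $p_W(W\mid X_0)=|\det M|\,p_\omega(\omega\mid X_0)$. In terms of the
densities with respect to $\cN(0,I_{mt})$, this reads
$$
    \ln\varphi_W(W\mid X_0)
    =\ln\varphi_\omega(\omega\mid X_0)
    +\tfrac12\big(|W|^2-|\omega|^2\big)+\ln|\det M|.
$$
Taking expectations gives (\ref{change}).
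\end{proof}

\section{Minimum required supply for Gaussian boundary conditions}
\label{sec:main}

The following theorem contains \cite[Theorem~9.2]{VP}, which is the case where
$(A,B)$ is reachable, $t\geqslant n$, the matrix $A$ is asymptotically stable
and $\Sigma\succ0$. We write $\|v\|_M^2:=v^{\rT}Mv$, and all matrix square
roots are principal. The matrix $\mho$ below exists and is unique by
Lemma~\ref{lem:Ric}, a purely algebraic statement proved in the next section.

\begin{theorem}
\label{th:main}
Suppose $\Gamma_t\succ0$, and let $\Phi:=\cN(\alpha,\Sigma)$ and
$\Psi:=\cN(\beta,\Theta)$, where $\Sigma\succcurlyeq0$ and $\Theta\succ0$. Put
\begin{equation}
\label{UV}
    U:=\Gamma_t^{-1/2}A^t\Sigma(A^t)^{\rT}\Gamma_t^{-1/2},
    \qquad
    V:=\Gamma_t^{-1/2}\Theta\Gamma_t^{-1/2},
\end{equation}
and let $\mho\succ0$ solve the Riccati equation
\begin{equation}
\label{Ric}
    \mho+\mho U\mho=V.
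\end{equation}
Then
\begin{equation}
\label{value}
    J_t(\Phi,\Psi)
    =\tfrac12\Big(\|\beta-A^t\alpha\|_{\Gamma_t^{-1}}^2
    +\Tr\big(U+V-\sqrt{I_n+4UV}\big)-\ln\det\mho\Big),
\end{equation}
and the infimum in (\ref{J}) is attained by exactly one joint distribution of
$X_0$ and $W$.
\end{theorem}

\begin{proof}
Let $X_0\sim\Phi$, and introduce the normalized vectors
$$
    \xi:=\Gamma_t^{-1/2}A^t(X_0-\alpha),
    \qquad
    \eta:=\Gamma_t^{-1/2}(X_t-\beta),
    \qquad
    d:=\Gamma_t^{-1/2}(\beta-A^t\alpha).
$$
With $G:=\Gamma_t^{-1/2}H_t$, equation (\ref{Xt}) becomes $GW=\eta-\xi+d$.
Since $GG^{\rT}=I_n$, we can complete $G$ to an orthogonal matrix by a block
$G_\perp$ of $mt-n$ further rows (empty if $mt=n$). The new noise variable is
\begin{equation}
\label{omega}
    \omega
    =\begin{bmatrix}\omega_1\\ \omega_2\end{bmatrix}
    :=\begin{bmatrix}\mho^{-1/2}\eta-\mho^{1/2}\xi\\ G_\perp W\end{bmatrix}.
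\end{equation}
As $\eta=GW+\xi-d$, this substitution has the form required in
Lemma~\ref{lem:change}, with
$$
    M=\begin{bmatrix}\mho^{-1/2}G\\ G_\perp\end{bmatrix},
    \qquad
    |\det M|=(\det\mho)^{-1/2}.
$$
In the difference of the squared norms, both $|G_\perp W|^2$ and the cross term
$2\xi^{\rT}\eta$ cancel:
\begin{align}
\nonumber
    |W|^2-|\omega|^2
    &=|\eta-\xi+d|^2-|\mho^{-1/2}\eta-\mho^{1/2}\xi|^2\\
\label{cancel}
    &=|d|^2+2d^{\rT}(\eta-\xi)
      +\xi^{\rT}(I_n-\mho)\xi+\eta^{\rT}(I_n-\mho^{-1})\eta.
\end{align}
For any feasible $W$, the vectors $\xi$ and $\eta$ have zero means and
covariance matrices $U$ and $V$. Thus (\ref{cancel}) is integrable, and
Lemma~\ref{lem:change} gives
\begin{equation}
\label{shift}
    \cE(W)=\cE(\omega)+c,
    \qquad
    c:=\tfrac12\big(|d|^2+\Tr(U+V-U\mho-\mho^{-1}V)-\ln\det\mho\big).
\end{equation}
By (\ref{Gibbs}), $\cE(W)\geqslant c$, with equality if and only if $\omega$ is
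nominal.

Conversely, take a nominal $\omega$ and define $W$ by inverting the
substitution. This $W$ is admissible by Lemma~\ref{lem:change}. By
(\ref{omega}), the vector $\eta=\mho\xi+\mho^{1/2}\omega_1$ is a sum of
independent zero mean Gaussian vectors, and its covariance matrix is
$\mho U\mho+\mho=V$. Hence $X_t\sim\Psi$, so that $W$ is feasible. Therefore
$J_t(\Phi,\Psi)=c$, and the law of $(X_0,W)$ just constructed is the only
minimizer. Finally, $c$ is the right-hand side of (\ref{value}) by the second
equality in (\ref{solution}).
\end{proof}

\paragraph{\bf Remark}
The identity $W=G^{\rT}(\eta-\xi+d)+G_\perp^{\rT}\omega_2$ makes the optimal
noise explicit:
$$
    \sP_{W\mid X_0}
    =\cN\big(G^{\rT}(d+(\mho-I_n)\xi),\ I_{mt}+G^{\rT}(\mho-I_n)G\big).
$$
Also, (\ref{shift}) uses only the first two moments of $\Phi$ and $\Psi$. The
right-hand side of (\ref{value}) is therefore a lower bound for all boundary
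distributions with these moments, as was observed in \cite{VP}.
$\blacktriangle$

\paragraph{\bf Remark}
The Riccati equation does not have to be guessed. The relations
(\ref{omega})--(\ref{shift}) hold with any $S\succ0$ in place of $\mho$. A
nominal $\omega$ corresponds to a feasible $W$ exactly when the prescribed
covariances satisfy $\cov(S^{-1/2}\eta)=\cov(S^{1/2}\xi)+I_n$, and this is
(\ref{Ric}). $\blacktriangle$

\section{Explicit solution of the Riccati equation}
\label{sec:Ric}

The first formula in the next lemma is that of \cite[Lemma~10.1]{VP}. As there,
we complete a square, but we do so with symmetric matrices, which settles
existence and uniqueness together.

\begin{lemma}
\label{lem:Ric}
Suppose $U\succcurlyeq0$ and $V\succ0$. Then (\ref{Ric}) has exactly one
solution $\mho\succ0$, and
\begin{equation}
\label{solution}
    \mho=2V\big(I_n+\sqrt{I_n+4UV}\big)^{-1},
    \qquad
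    U\mho+\mho^{-1}V=\sqrt{I_n+4UV}.
\end{equation}
\end{lemma}

\begin{proof}
Put $C:=V^{1/2}UV^{1/2}\succcurlyeq0$, and take
$T:=V^{1/2}\mho^{-1}V^{1/2}\succ0$ as the unknown. Multiplying (\ref{Ric}) by
$V^{1/2}\mho^{-1}$ on the left and by its transpose on the right gives the
equivalent equation $T+C=T^2$, that is, $(2T-I_n)^2=I_n+4C$. A solution
$T\succ0$ satisfies $T^2\succcurlyeq T$, so its eigenvalues are at least $1$.
Hence $T=(I_n+\sqrt{I_n+4C})/2$ is the one and only positive definite solution.
Since $V^{-1/2}CV^{1/2}=UV$, we obtain
$$
    \mho^{-1}V=V^{-1/2}TV^{1/2}=\big(I_n+\sqrt{I_n+4UV}\big)/2.
$$
This is the first equality in (\ref{solution}). The second follows because
$U\mho=\mho^{-1}V-I_n$ by (\ref{Ric}).
\end{proof}

\section{Application to the robustness index of one-step reachable systems}
\label{sec:index}

Now let $A$ be asymptotically stable, $t=1$ and $\Gamma_1=BB^{\rT}\succ0$.
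Under the nominal noise, the system has the invariant distribution
$\cN(0,\Gamma)$, where $\Gamma=A\Gamma A^{\rT}+\Gamma_1$. For a weight
$\Pi\succ0$ and a level $\gamma\geqslant1$, the robustness index of
\cite[Section~11]{VP} is
\begin{equation}
\label{Z}
    Z(\gamma):=\inf\big\{J_1(\Phi,\Phi):\
    \Tr(\Pi K_\Phi)\geqslant\gamma\Tr(\Pi\Gamma)\big\},
    \qquad
    K_\Phi:=\int_{\mR^n}xx^{\rT}\Phi(\rd x),
\end{equation}
where $\Phi$ ranges over absolutely continuous distributions with finite second
moments. For $\Sigma\succ0$, let $f(\Sigma):=J_1(\cN(0,\Sigma),\cN(0,\Sigma))$,
and let $\mho(\Sigma)$ be the corresponding solution of (\ref{Ric}). For
$S\succ0$, put
$$
    \Lambda(S):=A^{\rT}\Gamma_1^{-1/2}(I_n-S)\Gamma_1^{-1/2}A
    +\Gamma_1^{-1/2}(I_n-S^{-1})\Gamma_1^{-1/2}.
$$
In \cite[Theorem~11.1]{VP}, the index is expressed through a solution of
\begin{equation}
\label{stat}
    \Lambda(\mho(\Sigma))=\lambda\Pi,
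    \qquad
    \Tr(\Pi\Sigma)=\gamma\Tr(\Pi\Gamma).
\end{equation}
The first equation is written there in terms of the matrix
$\sigma:=-2(I_n+\sqrt{I_n+4UV})^{-1}$. It takes the above form because
$V\sigma=-\mho$ and $\sigma U=V^{-1}-\mho^{-1}$ by (\ref{solution}) and
(\ref{Ric}). Existence and uniqueness of the solution were left aside in
\cite{VP}, and the substitution (\ref{omega}) provides both.

\begin{theorem}
\label{th:Z}
Suppose $A$ is asymptotically stable, $BB^{\rT}\succ0$, $\Pi\succ0$ and
$\gamma\geqslant1$. Then (\ref{stat}) has exactly one solution
$(\lambda,\Sigma)$ with $\lambda\in\mR$ and $\Sigma\succ0$, and
$Z(\gamma)=f(\Sigma)$.
\end{theorem}

\begin{proof}
The identity (\ref{cancel}) is algebraic, so it holds with $\alpha=\beta=0$,
whatever the actual means are, and with any $S\succ0$ in place of $\mho$. If
$W$ is admissible and both $X_0$ and $X_1$ have a distribution $\Phi$ with
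finite second moments, Lemma~\ref{lem:change} then gives
\begin{equation}
\label{shiftS}
    \cE(W)=\cE(\omega)+\tfrac12\big(\Tr(\Lambda(S)K_\Phi)-\ln\det S\big).
\end{equation}
In particular, $2f(\Sigma)\geqslant\Tr(\Lambda(S)\Sigma)-\ln\det S$ for all
$\Sigma,S\succ0$, with equality at $S=\mho(\Sigma)$ by (\ref{shift}). The
function $f$ is smooth by (\ref{value}) and (\ref{solution}), and an affine
minorant which touches a smooth function is tangent to it. So the gradient of
$2f$ at $\Sigma$ is $\Lambda(\mho(\Sigma))$.

The matrices $\Sigma\succ0$ which satisfy the second equation in (\ref{stat})
form a bounded set. On it, the trace in (\ref{value}) is bounded, while
$-\ln\det\mho\geqslant-\ln\det V\to+\infty$ as $\det\Sigma\to0$. Hence $f$
attains its minimum on this set. At a minimum point the gradient is a multiple
of $\Pi$, which proves existence.

Let $(\lambda,\Sigma)$ be any solution, and take $S:=\mho(\Sigma)$. Then
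(\ref{shiftS}) becomes
\begin{equation}
\label{shiftZ}
    \cE(W)=\cE(\omega)+f(\Sigma)+\tfrac12\lambda\Tr(\Pi(K_\Phi-\Sigma)).
\end{equation}
If $(\wh\lambda,\wh\Sigma)$ is also a solution, apply (\ref{shiftZ}) to the
optimal noise for $\Phi=\cN(0,\wh\Sigma)$. This gives
$f(\wh\Sigma)=\cE(\omega)+f(\Sigma)\geqslant f(\Sigma)$. The reverse inequality
holds by symmetry, so $\omega$ is nominal. By (\ref{omega}),
$X_1=FX_0+\Gamma_1^{1/2}S^{1/2}\omega_1$ with
$F:=\Gamma_1^{1/2}S\Gamma_1^{-1/2}A$, and hence
$$
    \wh\Sigma=F\wh\Sigma F^{\rT}+\Gamma_1^{1/2}S\Gamma_1^{1/2}.
$$
By (\ref{Ric}), $\Sigma$ satisfies the same Lyapunov equation. Since $\Sigma$
and the free term are positive definite, $F$ is asymptotically stable and the
equation has only one solution. Thus $\wh\Sigma=\Sigma$ and
$\wh\lambda=\lambda$.

It remains to compute the index. If $\gamma=1$, the solution is $(0,\Gamma)$,
because $\mho(\Gamma)=I_n$. If $\gamma>1$, then (\ref{shiftZ}), applied to a
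nominal $W$ and $\Phi=\cN(0,\Gamma)$, shows that
$\lambda(\gamma-1)\Tr(\Pi\Gamma)\geqslant0$. In both cases
$\lambda\geqslant0$. Therefore (\ref{shiftZ}) yields
$J_1(\Phi,\Phi)\geqslant f(\Sigma)$ for every $\Phi$ allowed in (\ref{Z}), with
equality for $\Phi=\cN(0,\Sigma)$.
\end{proof}

\section{Illustrative example: the scalar case}
\label{sec:example}

Let $n=m=t=1$, $|A|<1$ and $B>0$, so that $\Gamma=B^2/(1-A^2)$, and take
$\Phi=\Psi=\cN(0,\gamma\Gamma)$ with $\gamma\geqslant1$. Then
$V=\gamma/(1-A^2)$, $U=A^2V$ and $\mho=2V/(1+\sqrt{1+4A^2V^2})$. The original
and the new noise variables are
$$
    W=\frac{X_1-AX_0}{B},
    \qquad
    \omega=\frac{X_1-\mho AX_0}{B\sqrt{\mho}}.
$$
The product $X_0X_1$ has the coefficient $-2A/B^2$ in both $W^2$ and
$\omega^2$. The correlation between $X_0$ and $X_1$, which the boundary
conditions leave free, therefore drops out of $\bE(W^2-\omega^2)$. The optimal
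noise makes $\omega$ nominal, and Theorems~\ref{th:main} and~\ref{th:Z} give
$$
    Z(\gamma)=\tfrac12\big((1+A^2)V-\sqrt{1+4A^2V^2}-\ln\mho\big),
$$
in agreement with \cite[Section~12]{VP}.

\end{document}
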